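# A Composition Law for Honest Inference on the Retargeted Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel balancing weights come with a computable bias bound, and hence with confidence intervals whose validity rests on a model for the outcome. In random design a much smaller bias is attainable: the product of the errors in approximating the regression function and the inverse probability weights. The second factor is unknown, and we determine how much of this gain the data can certify. For any bounded kernel and any covariate distribution, we construct an interval that is honest under overlap and the outcome model alone, and that shortens when the weights happen to be smooth. Its length is governed by a *composition* of the two approximation errors rather than by their product. For a class of kernels that includes the Gaussian and Matérn kernels on $\mathbb R^d$ with an intercept, this length is optimal up to logarithms. Under source conditions of orders $\kappa_m$ and $\kappa_g$, the optimal exponent is $\min\{1/2,\ \kappa_m(1+2\kappa_g),\ 3\kappa_m/2\}$. The outcome smoothness needed for honest, efficient inference therefore falls from $1/2$ to $1/3$, and no further. For Hölder classes with an arbitrary covariate distribution, the threshold is $d/3$.

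**Keywords:** causal inference, covariate balance, kernel methods, honest confidence intervals, distribution testing.

## 1 Introduction

We study confidence intervals for the estimand of Hirshberg, Maleki and Zubizarreta (2019), hereafter HMZ. Each of $n$ independent units has covariates $X_i$, a treatment $W_i$, and an outcome $Y_i\in[-1,1]$. The indicator $Z_i=1\{W_i=0\}$ marks the treatment of interest, and the indicator $T_i=T(X_i,W_i)$ marks a target group. The estimand is
$$\psi=E[Tm(X)],\qquad m(x)=E[Y\mid X=x,Z=1].$$
Under unconfoundedness, $\psi/ET$ is the mean outcome the target group would have under that treatment. When $T\equiv1$, it is a mean with outcomes missing at random.

Write $\langle f,h\rangle_Z=E[Zf(X)h(X)]$, and let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) with norm $\|\cdot\|$. We measure the smoothness of a function by its approximation error
$$a_f(\lambda)=\min_{u\in\mathcal H}\big(\|f-u\|_Z^2+\lambda\|u\|^2\big)^{1/2},\tag{1}$$
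and write $f_\lambda$ for the minimizer. Fix a constant $R\ge1$.

**Assumption 1 (Overlap).** The weighting function $g(x)=P(T=1\mid X=x)/P(Z=1\mid X=x)$ is at most $R$, with $0/0=0$.

**Assumption 2 (Outcome model).** For a known function $\omega_m$, we have $a_m(\lambda)\le R\,\omega_m(\lambda)$ for $0<\lambda\le1$.

The leading example is $\omega_m(\lambda)=\lambda^{\kappa_m}$ with $0<\kappa_m\le1/2$. Functions in $\mathcal H$ have $\kappa_m=1/2$. We call an interval *honest* if its coverage is at least $1-\alpha-o(1)$ uniformly over all distributions satisfying these two assumptions.

Fixed-design theory supplies honest intervals by adding a worst-case bias bound to a margin for noise (Donoho, 1994; Armstrong and Kolesár, 2018, 2021). Its worst case is chosen after the design is drawn, so it can be pessimistic. HMZ showed that in random design the bias of the minimax linear estimator also decays with the smoothness $\kappa_g$ of $g$, with leading term $\lambda^{\kappa_m+\kappa_g}$. They anticipated that a smooth $g$ could make up for a regression function outside $\mathcal H$ (their footnote 4). They also pointed out that these exponents are unknown (their Remark 4). So the bound we can compute is large, and the bound that is small cannot be computed.

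We determine what lies between. Suppose that $a_g\le R\omega_g$ for a function $\omega_g$ that the analyst does not know. We show that the optimal length of an honest interval is, up to logarithms, $n^{-1/2}+\Omega_n$, where
$$\Omega_n=\omega_m\!\left(\frac{\omega_g(1/n)^2}{n}+n^{-3/2}\right).\tag{2}$$
The upper bound holds for every bounded kernel. The lower bound holds for the rich kernels defined in Section 2.

The table compares (2) with its neighbors, omitting logarithms and the term $n^{-1/2}$.

| Task | Length or error | Exponent when $\omega=\lambda^\kappa$ | What we prove |
|---|---|---|---|
| Interval valid given the design | $\omega_m(1/n)$ | $\kappa_m$ | lower bound |
| Honest interval in random design | $\Omega_n$ | $\min\{\kappa_m(1+2\kappa_g),\,3\kappa_m/2\}$ | both bounds |
| Point estimate | $\omega_m(1/n)\,\omega_g(1/n)$ | $\kappa_m+\kappa_g$ | upper bound |

Two consequences stand out. At $(\kappa_m,\kappa_g)=(0.35,0.25)$, an honest interval is asymptotically the efficient Wald interval, although $m$ may lie far outside $\mathcal H$. At $(0.4,0.11)$, efficient estimation is possible, yet no honest interval has length of order $n^{-1/2}$.

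### 1.1 Understanding the Interval

Given fits $\hat m$ and $\hat g$, the average of $T\hat m+Z\hat g(Y-\hat m)$ over fresh units has bias $\langle\hat g-g,m-\hat m\rangle_Z$. If the fits are independent and $\hat g$ is stable, the noise in $\hat g$ averages out of this inner product. What remains is its mean error $e=E\hat g-g$.

A bound on $\|e\|_Z$ would give the product in the last row of the table. The data cannot supply one, because $e$ may oscillate too quickly to be seen. They can supply a bound on a weaker norm of $e$, and the next lemma says what that bound is worth. A *profile* is a function with the monotonicity properties of $a_f$; Section 2 gives the definition.

**Lemma 1.** *Let $a_f\le R\omega$ on $(0,1]$ for a profile $\omega$, and let $\lambda\le1$. Suppose that $|\langle e,u\rangle_Z|\le D(\|u\|_Z^2+\lambda\|u\|^2)^{1/2}$ for all $u\in\mathcal H$. Then for every $t\in(0,1]$,*
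$$|\langle e,f-f_\lambda\rangle_Z|\le R\,\omega(\lambda t)\big(\|e\|_Z+2D/\sqrt t\big).$$

If $e$ is bounded, taking $t=D^2$ gives a bias bound of order $\omega_m(\lambda D^2)$. This is where the composition comes from.

To estimate $D^2$, we fit the weights twice and take the inner product of their two imbalances. The squared imbalance of a single fit is dominated by noise. This *cross-imbalance* is unbiased for $D^2$, and it resolves $D^2$ down to $n^{-1/2}$. With $\lambda\approx1/n$ and $D\lesssim\omega_g(1/n)$, we arrive at (2).

### 1.2 Related Work

Armstrong and Kolesár (2021) develop optimal design-conditional intervals for treatment effects. They show that root-$n$ length requires $d/2$ derivatives of $m$, and note that conditioning forfeits any benefit from a smooth propensity score. The benefit for point estimation is well known (Robins et al., 2009; Newey and Robins, 2018; McGrath and Mukherjee, 2022). We take from Newey and Robins the principle that only the means of independently fitted nuisance functions contribute to bias. Wald intervals based on such results need the smoothness of $g$ for their validity.

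Liu, Mukherjee and Robins (2020) use U-statistics to detect bias in doubly robust estimators. Their tests can refute an interval, but do not bound its bias from above. Using a quadratic statistic to set the size of an honest confidence set goes back to Li (1989) and Robins and van der Vaart (2006); see also Aronow and Lopatto (2026). Those papers concern whole functions. Our statistic is related to regularized kernel two-sample statistics (Harchaoui, Bach and Moulines, 2007), and to the use of two independent fits in the conditional independence test of Pogodin et al. (2024).

The exponents have their origin in distribution testing. Comparing two unknown distributions on $N$ points takes about $N^{2/3}$ samples (Valiant, 2011; Chan et al., 2014), and allowing a discrepancy under the null raises the cost (Canonne et al., 2021). Our lower bound adapts the heavy-and-light constructions of that literature and the moment matching of Wu and Yang (2016). Zeng et al. (2024) use moment matching to bound the error of treatment effect estimates. Our empirical kernel plays the role of the flattening step of Diakonikolas and Kane (2016).

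To our knowledge, the law (2), the thresholds $1/3$ and $d/3$ for honest inference, and the construction of stable weights for a general kernel are new.

## 2 Background Information on Kernels and Smoothness

Throughout, $\mathcal H$ is separable, and its kernel $K$ is measurable with $K(x,x)\le1$. We assume nothing about its eigenvalues or eigenfunctions.

A *profile* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(\lambda)/\sqrt\lambda$ is nonincreasing. Thus
$$\sqrt t\,\omega(\lambda)\le\omega(t\lambda)\le\omega(\lambda)\quad\text{and}\quad\omega(t)\ge\sqrt t\qquad\text{for }0<t\le1.\tag{3}$$
Every $a_f$ has the same two monotonicity properties.

The source conditions of HMZ correspond to the profiles $\lambda^\kappa\wedge1$. Indeed, let $L$ be the integral operator of $K$ for the inner product $\langle\cdot,\cdot\rangle_Z$. If $f=L^\kappa v$ with $\kappa\le1/2$, then
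$$a_f(\lambda)^2=\lambda\langle f,(L+\lambda)^{-1}f\rangle_Z\le\lambda^{2\kappa}\|v\|_Z^2.$$

Let $P_0$ denote the average over a batch of $n_0$ units. We give $\mathcal H$ the equivalent inner product
$$\langle u,v\rangle_*=P_0[Zuv]+\lambda\langle u,v\rangle.$$
Let $k_x$ represent evaluation at $x$ in this inner product. Then $\|k_x\|_*^2=k_x(x)\le1/\lambda$. The kernel $\lambda k_x(y)$ is the usual Gaussian process posterior covariance given the batch's units with $Z=1$, at noise variance $n_0\lambda$. It is computed from their Gram matrix.

Call a batch with average $P_j$ *good* if
$$\big|P_j[Zu^2]-\|u\|_Z^2\big|\le\tfrac15\big(\|u\|_Z^2+\lambda\|u\|^2\big)\quad\text{for all }u\in\mathcal H.\tag{4}$$

For lower bounds we need a kernel that can separate many points. Call $K$ *rich* if $1\in\mathcal H$ and, for some $c$ and all large $N$, there are $N$ points whose Gram matrix has least eigenvalue at least $(\log N)^{-c}$. Here are two examples.

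- On $\mathbb R^d$, take $K(x,y)=\{1+h(x-y)\}/2$, where $h$ is positive definite, $h(0)=1$, and $h$ vanishes at infinity. Widely spaced points suffice. This covers Gaussian and Matérn kernels with an intercept.
- On the circle, take the continuous kernel with Fourier coefficients proportional to $(1+|j|)^{-1}\log^{-2}(2+|j|)$. Equally spaced points suffice.

## 3 Main Results

**Setting.** For profiles $\omega_m$ and $\omega_g$, let $\mathcal M(\omega_m)$ be the set of distributions satisfying Assumptions 1 and 2. Let $\mathcal M(\omega_m,\omega_g)$ be the subset on which $a_g\le R\omega_g$ on $(0,1]$. The profiles may depend on $n$. The nonparametric efficient influence function is $\iota=Tm(X)-\psi+Zg(X)\{Y-m(X)\}$, and we write $V=E\iota^2$.

**The interval.** Put
$$\ell=\lceil\log n\rceil,\qquad n_0=\lfloor n/\ell^2\rfloor,\qquad\lambda=\ell^{12}/n_0.$$
Set aside $3\ell+3$ disjoint batches of $n_0$ units. They are batch $0$, then $\ell$ *shared* batches, then two *branches* of $\ell+1$ batches each. The remaining $n_1\sim n$ units form the main sample. Define the smooth clipping function
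$$\Phi(t)=\int_0^t\min\{1,(\ell-|s|)_+\}\,ds.$$

1. From batch $0$, form $k_x$ and the kernel ridge fit $\hat m=P_0[ZYk_X]$.

2. For a batch $j$ and a function $\phi$, define
$$\Gamma_j^\phi(\theta)=P_0[Z\theta(X)k_X]+P_j\big[\{T-Z\phi(\theta(X))\}k_X\big].\tag{5}$$
Starting at $\theta=0$, apply these maps along the shared batches with $\phi$ the identity. From the result, continue separately along the first $\ell$ batches of each branch with $\phi=\Phi$. Apply $\Phi$ to the two final iterates to get weighting functions $\hat g_1$ and $\hat g_2$.

3. For $b=1,2$, let $\mu_b\in\mathcal H$ be the average of $\{Z\hat g_b(X)-T\}k_X$ over the last batch of branch $b$. Put
$$U^2=2\max\{\langle\mu_1,\mu_2\rangle_*,0\}+n^{-1/2}.$$

4. Let $\hat\psi$ and $\hat V$ be the mean and variance of $T\hat m(X)+Z\hat g_1(X)\{Y-\hat m(X)\}$ over the main sample. Report
$$\mathcal I_n=\hat\psi\pm\Big\{z_{\alpha/2}\sqrt{\hat V/n_1}+\ell^2\omega_m(\lambda U^2)+2/(\ell\sqrt n)\Big\}.\tag{6}$$

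With $\phi$ the identity, (5) is a preconditioned gradient step for the dual of HMZ's balancing problem. The estimator $\hat\psi$ is linear in the outcomes. Neither its weights nor the bias allowance in (6) uses them.

**Theorem 2.** *The following hold uniformly over kernels and profiles, with $o(1)$ terms depending only on $n$, $R$ and $\alpha$.*

*(i) On $\mathcal M(\omega_m)$, we have $P(\psi\in\mathcal I_n)\ge1-\alpha-o(1)$.*

*(ii) On $\mathcal M(\omega_m,\omega_g)$, with probability $1-o(1)$,*
$$|\mathcal I_n|\le\ell^{20}(n^{-1/2}+\Omega_n),\qquad|\hat\psi-\psi|\le\ell^{20}\{n^{-1/2}+\omega_m(1/n)\omega_g(1/n)\}.$$

*Moreover, if $\ell^{20}\sqrt n\,\omega_m(1/n)\omega_g(1/n)\to0$, then $\hat\psi-\psi=n^{-1}\sum_i\iota_i+o_p(n^{-1/2})$. If the stronger condition $\ell^{20}\sqrt n\,\Omega_n\to0$ holds, then also $\sqrt n\,|\mathcal I_n|=2z_{\alpha/2}\sqrt V+o_p(1)$. Both statements are uniform on $\mathcal M(\omega_m,\omega_g)$.*

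The interval does not depend on $\omega_g$, so it attains these bounds for all $\omega_g$ at once. No honest interval can do better, even one tailored to a given $\omega_g$.

**Theorem 3.** *Let $K$ be rich, $R\ge2\|1\|+1$, $T\equiv1$ and $\alpha<1/2$. There is a constant $C_K$ such that every sequence of intervals $\mathcal J_n$ that is honest on $\mathcal M(\omega_m)$ satisfies*
$$\sup_{P\in\mathcal M(\omega_m,\omega_g)}P\big\{|\mathcal J_n|\ge\ell^{-C_K}(n^{-1/2}+\Omega_n)\big\}\ge1-2\alpha-o(1).$$
*With $\omega_m(n^{-3/2})$ in place of $\Omega_n$, this holds even if the supremum is restricted to distributions with $m=0$ and $g=2$.*

For power profiles, honest and efficient inference is therefore possible when
$$\kappa_m>1/3\quad\text{and}\quad\kappa_m(1+2\kappa_g)>1/2.$$
For rich kernels, root-$n$ length is impossible if either inequality is strictly reversed. The first threshold carries over to classical smoothness classes.

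**Corollary 4.** *Let $X\in[0,1]^d$ have an arbitrary distribution. Replace Assumption 2 by $\|m\|_{C^\beta}\le R$, where $0<\beta\le d/2$ and $R\ge3$.*

*(i) For each $\eta>0$, there is an honest interval whose length is at most $n^{\eta-\min\{1/2,\,3\beta/(2d)\}}$ with probability $1-o(1)$, uniformly over distributions with $\|g\|_{C^{d/4}}\le R$. If $\beta>d/3$, it can be chosen to have the efficient length on that set.*

*(ii) Let $T\equiv1$. Every honest interval has length at least $\ell^{-1}n^{-3\beta/(2d)}$, with probability at least $1-2\alpha-o(1)$, under some distribution with $m=0$ and $g=2$.*

Theorem 2 rests on a finite-sample bias bound. Let $\mathcal G$ be generated by the pairs $(X_i,W_i)$ in batch $0$ and the shared batches. The two fitted weighting functions have the same conditional mean $\bar g=E[\hat g_b\mid\mathcal G]$. Given all the batches, the bias of $\hat\psi$ is
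$$B_n=\langle\hat g_1-g,m-\hat m\rangle_Z.$$
In the next two results, $C$ and the meaning of "large $n$" depend only on $R$.

**Theorem 5.** *For large $n$ and every $P\in\mathcal M(\omega_m)$, with probability at least $1-C/\ell$,*
$$|B_n|\le\ell^2\omega_m(\lambda U^2)+1/(\ell\sqrt n)\qquad\text{and}\qquad U^2\le6\|\bar g-g\|_Z^2+2n^{-1/2}.$$

**Lemma 6.** *Under Assumption 1, the following hold for large $n$.*

*(i) (Stability) If batch $0$ is good, then $\operatorname{var}(\langle\hat g_1,f\rangle_Z\mid\mathcal G)\le C\ell^3\|f\|_Z^2/n_0$ for every $f$.*

*(ii) (Accuracy) $E\|\bar g-g\|_Z\le C\ell\{a_g(\lambda)+n^{-1/2}\}$ and $E\|\hat g_1-g\|_Z\le C\ell\{a_g(\lambda)+\ell^{-6}\}$.*

**Remark 1.** The gain requires random design. Let $K$ be rich, and let $X$ be uniform on $n$ points whose Gram matrix has least eigenvalue $\tau\ge\ell^{-c}$. Take $T\equiv1$, $g=2$ and $m=0$. A positive fraction of the units sit at points where no outcome is observed. Raising $m$ to $\omega_m(\tau/n)$ at those points keeps it in the model, by (16) below, and leaves the conditional law of the data unchanged. So a design-conditional interval for $n^{-1}\sum_im(X_i)$ must have length of order at least $\sqrt\tau\,\omega_m(1/n)$.

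**Remark 2.** The gain is present even when $m\in\mathcal H$. The bound $\|m\|\le\varrho$, with $\varrho\ge1$, corresponds to $\omega_m(\lambda)=1\wedge\varrho\sqrt\lambda$. Conditional intervals can then need length $1\wedge\varrho n^{-1/2}$. Ours has length $n^{-1/2}+\varrho n^{-3/4}$, up to logarithms, once $\omega_g(1/n)\le n^{-1/4}$. If $m$ has bounded norm, the analyst may then overstate that norm by a factor of nearly $n^{1/4}$ at no first-order cost.

**Remark 3.** We may instead take $\hat g_1=\hat g_2$ to be any function bounded by $\ell$ and fitted to the design data in the shared batches. Stability is then trivial, so the interval remains honest however poor the fit is. In the length bound, $\|\hat g_1-g\|_Z$ replaces $\omega_g(1/n)$.

**Remark 4.** The powers of $\ell$ were chosen to keep the proofs short. They are far too large for practical use, and we report no simulations. We do not settle the logarithmic factors or the boundary cases. Shorter intervals may exist when the kernel is not rich or the covariate distribution is restricted. In particular, we do not claim that (2) is sharp for Hölder classes when $g$ has fewer than $d/4$ derivatives.

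### 3.1 Proof Sketch

The difficulty in the upper bound is that the weights must be stable for *every* design, while their mean must be accurate for smooth ones. Unclipped weights can be very large on small sets. Clipping them removes the strong convexity that gives fast convergence.

The two phases of the iteration handle these problems in turn. The unclipped phase converges geometrically, and we condition on it. The clipped phase forgets the noise of the first phase in conditional mean, and each observation has little influence on it.

For the lower bound, we spread the covariates over $N\gg n$ light sites and $O(n)$ heavy ones. Under the alternative, $g$ and $m$ are perturbed together on the light sites, which moves $\psi$ by about $\omega_m(1/N)$. Only sites observed more than once can reveal the perturbation, and such sites cannot be told apart from heavy ones. Sampling noise at the heavy sites hides it when $N\gtrsim n^{3/2}$. Variation of size $r$ in $g$ at the heavy sites hides it as soon as $N\gtrsim n/r^2$. These give the two terms in (2).

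## A Constants and Basic Bounds

In Appendices A–D, $C$ depends only on $R$ and $n$ is large. In particular, $R\le\ell-2$, $\lambda\le1$ and $n\lambda\le2\ell^{14}$. We write $P[\cdot]$ for expectation over a fresh observation, with fitted quantities held fixed. Note that $P[Tf]=\langle g,f\rangle_Z$.

The function $\Phi$ is bounded by $\ell$ and is the identity on $[1-\ell,\ell-1]$. Its derivative lies in $[0,1]$ and is 1-Lipschitz. By Assumption 1, whenever $|h|\le\ell$,
$$|T-Zh|\le2\ell,\qquad P[(T-Zh)^2f^2]\le4\ell^2\|f\|_Z^2.\tag{7}$$

We use Lemma 1 of Oliveira (2010), in the Hilbert space form also used by HMZ. It states that for $N$ iid vectors with $\|\xi_i\|\le b$ and $\|E\xi\otimes\xi\|\le1$,
$$P\Big(\Big\|N^{-1}\sum_i\xi_i\otimes\xi_i-E\xi\otimes\xi\Big\|\ge t\Big)\le4N^2\exp\Big(-\frac{Nt^2}{b^2(16+8t)}\Big).$$
Apply it to $\xi=Z(L+\lambda)^{-1/2}K(X,\cdot)$, with $b^2=1/\lambda$ and $t=1/5$. Since $n_0\lambda=\ell^{12}$, each batch is good with probability at least $1-n^{-20}$.

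Suppose batch $0$ is good, and let $P'$ be either $P$ or the average over a good batch. Then (4) gives
$$\tfrac23\|u\|_*^2\le P'[Zu^2]+\lambda\|u\|^2\le\tfrac32\|u\|_*^2,\qquad\|P'[Zhk_X]\|_*^2\le2P'[Zh^2].\tag{8}$$
The last bound follows from the first by duality and Cauchy–Schwarz.

For a function $0\le s\le1$, consider the self-adjoint operator
$$J_{P',s}u=P_0[Zuk_X]-P'[Zsuk_X].$$
Its quadratic form is $\|u\|_*^2-\lambda\|u\|^2-P'[Zsu^2]$. By (8),
$$\|J_{P',s}\|_*\le1,\qquad\|J_{P',1}\|_*\le1/2.\tag{9}$$
Taking $s$ to be a secant slope of $\phi$ shows that, on a good batch, $\Gamma_j^\Phi$ is 1-Lipschitz and $\Gamma_j^{\mathrm{id}}$ is $\frac12$-Lipschitz in $\|\cdot\|_*$.

## B Stability and Accuracy of the Weights

### B.1 Proof of Lemma 6(i)

We follow one observation through nonexpansive steps, as in Hardt, Recht and Singer (2016). We need to track both the norm and the second moment operator of its effect.

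Condition on $\mathcal G$, and let $F=\langle\hat g_1,f\rangle_Z$. For an observation $i$ in the first $\ell$ batches of branch 1, let $F_i$ be the value obtained by dropping its summand from (5), keeping the divisor $n_0$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{var}F\le\sum_iE(F-F_i)^2$.

Fix all observations but $i$, and write $E_i$ for expectation over that one. Suppose that all later batches in the branch are good. The iterates $\theta'$ computed without $i$ are now fixed. Let $\theta'+\Delta$ be the actual iterate at a given step, and put
$$c^2=\sup_{\|u\|_*\le1}E_i\langle u,\Delta\rangle_*^2.$$

Just after the batch containing $i$, we have $\Delta=\{T_i-Z_i\Phi(\theta(X_i))\}k_{X_i}/n_0$, where $\theta$ is the common preceding iterate. By (7) and (8),
$$\|\Delta\|_*^2\le4\ell^2/(\lambda n_0^2),\qquad c\le3\ell/n_0.$$
The first bound persists at later steps, because they are 1-Lipschitz.

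At any step, let $\rho=\Phi(\theta'+\Delta)-\Phi(\theta')-\Phi'(\theta')\Delta$. Then $|\rho|\le\Delta^2/2$. Also $E_i\Delta(x)^2\le c^2/\lambda$ for every $x$. For fixed $h$ and $P'$ as in (8), Cauchy–Schwarz gives
$$E_i(P'[Zh\rho])^2\le\tfrac14E_i\big(P'[Z\Delta^2]\,P'[Zh^2\Delta^2]\big)\le\frac{2\ell^2c^2}{(\lambda n_0)^2}P'[Zh^2]=2\ell^{-22}c^2P'[Zh^2].\tag{10}$$

If the next step uses batch $j$, it replaces $\Delta$ by
$$J_{P_j,\Phi'(\theta')}\Delta-P_j[Z\rho k_X].$$
The operator here does not depend on observation $i$. By (9), and by (10) with $h=u$, this step multiplies $c$ by at most $1+2\ell^{-11}$. There are at most $\ell$ steps, so $c\le C\ell/n_0$ at the end.

At the final iterate, $F-F_i=P[Zf\Phi'(\theta')\Delta]+P[Zf\rho]$. By (8) and (10),
$$E_i(F-F_i)^2\le C\ell^2\|f\|_Z^2/n_0^2.$$
Some later batch is bad with probability at most $\ell n^{-20}$, and in that case $|F-F_i|\le2\ell\|f\|_Z$. Summing over the $\ell n_0$ observations proves the claim. ∎

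### B.2 Proof of Lemma 6(ii)

Since $|\hat g_1-g|\le2\ell$, we may condition on a good batch $0$. Number the shared batches and the first $\ell$ batches of branch 1 by $j=1,\dots,2\ell$. Let $\theta_j$ be the corresponding iterates.

We compare them with a process that contains only noise. With $J=J_{P,1}$, define $\zeta_0=0$ and
$$\zeta_j=J\zeta_{j-1}+(P_j-P)\big[\{T-Z\Phi(g+\zeta_{j-1})\}k_X\big].$$

**The noise is small at every point.** Unrolling the recursion gives
$$\zeta_j(x)=\sum_{q\le j}(P_q-P)\big[\{T-Z\Phi(g+\zeta_{q-1})\}\,(J^{j-q}k_x)(X)\big].$$
Here $\|J^sk_x\|_*\le2^{-s}\lambda^{-1/2}$ and $\|J^sk_x\|_\infty\le1/\lambda$. So this is a sum of martingale differences, one for each observation. By (7) and (8), the differences are bounded by $b=4\ell^{-11}$ and have total conditional variance at most $v=11\ell^{-10}$.

Freedman's (1975) inequality bounds the two-sided tail at $t$ by $2\exp\{-t^2/(2v+2bt)\}$. For $t\ge1$, this is at most $2\exp(-t\ell^{10}/30)$.

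Put $w_j=g+\zeta_j-\Phi(g+\zeta_j)$. Then $|w_j|\le|\zeta_j|1\{|\zeta_j|>1\}$. Hence
$$E\|w_j\|_Z^2\le n^{-10},\qquad E\|\zeta_j\|_*^2\le C\ell^{-10}.\tag{11}$$
The second bound uses orthogonality of the martingale differences and $\|k_X\|_*^2\le1/\lambda$.

**The iterates follow $g_\lambda+\zeta_j$.** Abbreviate $\zeta=\zeta_{j-1}$ and $w=w_{j-1}$. Because $P[Tk_X]=P[Zgk_X]$, the recursion can be written
$$\zeta_j=P_0[Z\zeta k_X]+P_j[\{T-Z\Phi(g+\zeta)\}k_X]-P[Zwk_X].$$
For either choice of $\phi$, it follows that
$$\Gamma_j^\phi(g_\lambda+\zeta)-(g_\lambda+\zeta_j)=\big(P_0[Zg_\lambda k_X]-g_\lambda\big)+P_j\big[Z\{\Phi(g+\zeta)-\phi(g_\lambda+\zeta)\}k_X\big]+P[Zwk_X].$$
The first term represents the functional $u\mapsto-\lambda\langle g_\lambda,u\rangle$, so its norm is at most $\sqrt\lambda\|g_\lambda\|\le a_g(\lambda)$. The function in braces is bounded by $|g-g_\lambda|+|w|$ and is independent of batch $j$. By (8) and (11), the expected norm of the right side, on the event that batch $j$ is good, is at most $C\{a_g(\lambda)+n^{-5}\}$.

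The initial discrepancy is $\|g_\lambda\|_*\le C$. The shared steps contract it by a factor $2^{-\ell}\le n^{-1/2}$, and no step expands any discrepancy. Therefore
$$E\big[1\{\text{all batches good}\}\,\|\theta_{2\ell}-g_\lambda-\zeta_{2\ell}\|_*\big]\le C\ell\{a_g(\lambda)+n^{-1/2}\}.$$
Now $\hat g_1-g-\zeta_{2\ell}=\Phi(\theta_{2\ell})-\Phi(g+\zeta_{2\ell})-w_{2\ell}$. Use the Lipschitz property of $\Phi$ when all batches are good, and its boundedness otherwise. This gives
$$E\|\hat g_1-g-\zeta_{2\ell}\|_Z\le C\ell\{a_g(\lambda)+n^{-1/2}\}.$$

Together with (11), this proves the bound for $\hat g_1$. Finally, $E[\zeta_{2\ell}\mid\mathcal G]=J^\ell\zeta_\ell$ has expected norm at most $Cn^{-1/2}$. The bound for $\bar g$ follows by Jensen's inequality. ∎

## C Proof of Theorem 5

**Proof of Lemma 1.** We have $\|f-f_{\lambda t}\|_Z^2+\lambda\|f_{\lambda t}\|^2\le R^2\omega(\lambda t)^2/t$. By (3), the same bound holds with $f_\lambda$ in place of $f_{\lambda t}$. So $u=f_{\lambda t}-f_\lambda$ satisfies
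$$(\|u\|_Z^2+\lambda\|u\|^2)^{1/2}\le2R\,\omega(\lambda t)/\sqrt t.$$
Write $f-f_\lambda=(f-f_{\lambda t})+u$. Apply Cauchy–Schwarz to the first part and the hypothesis to the second. ∎

For the theorem, we work on the event that batch $0$ is good. Put $e=\bar g-g$, so that $|e|\le2\ell$.

### C.1 The cross-imbalance

Given $\mathcal G$, the vectors $\mu_1$ and $\mu_2$ are iid with mean $\bar\mu=P[Zek_X]$. Let $D=\|\bar\mu\|_*$. By (8), $D^2\le2\|e\|_Z^2$.

Let $\Sigma$ be their conditional covariance operator. The law of total variance, (7) and Lemma 6(i) give
$$\langle u,\Sigma u\rangle_*\le C\ell^3\|u\|_Z^2/n_0.$$
The operator with quadratic form $\|u\|_Z^2$ has norm at most $2$ and trace $P[Zk_X(X)]\le1/\lambda$. Hence
$$s:=(\operatorname{tr}\Sigma^2)^{1/2}\le\frac{C\ell^3}{n_0\sqrt\lambda}\le C\ell^{-2}n^{-1/2}.$$

The statistic $S=\langle\mu_1,\mu_2\rangle_*$ has conditional mean $D^2$. Its conditional variance is $\operatorname{tr}\Sigma^2+2\langle\bar\mu,\Sigma\bar\mu\rangle_*\le s^2+2sD^2$. By Chebyshev's inequality,
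$$P\big\{|S-D^2|>(D^2+n^{-1/2})/2\ \big|\ \mathcal G\big\}\le4ns^2+2\sqrt n\,s\le C\ell^{-2}.$$
Outside this event,
$$D^2\le U^2\le3D^2+2n^{-1/2}.\tag{12}$$
This proves the theorem's second inequality.

### C.2 The bias

Decompose
$$B_n=\langle e,m-m_\lambda\rangle_Z+\langle\bar\mu,m_\lambda-\hat m\rangle_*+\langle\hat g_1-\bar g,m-\hat m\rangle_Z.\tag{13}$$
Write $\hat m-m_\lambda=\xi_1+\xi_2$, where $\xi_1=P_0[Zmk_X]-m_\lambda$ and $\xi_2=P_0[Z(Y-m)k_X]$.

Since $\langle\xi_1,u\rangle_*=P_0[Z(m-m_\lambda)u]-\lambda\langle m_\lambda,u\rangle$, Cauchy–Schwarz gives $E\|\xi_1\|_*^2\le a_m(\lambda)^2$. Given $\mathcal G$, the summands of $\xi_2$ are independent and centered, so
$$E[\langle\bar\mu,\xi_2\rangle_*^2\mid\mathcal G]\le D^2/n_0,\qquad E[\|\xi_2\|_*^2\mid\mathcal G]\le\ell^{-12}.$$
As $n_0^{-1/2}\le\sqrt\lambda\le\omega_m(\lambda)$, Markov's inequality shows that with probability $1-C/\ell$,
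$$|\langle\bar\mu,m_\lambda-\hat m\rangle_*|\le2\sqrt\ell\,D\,\omega_m(\lambda).\tag{14}$$

The same moment bounds give $E[1\{\text{batch 0 good}\}\|m-\hat m\|_Z^2]\le C\{\omega_m(\lambda)^2+\ell^{-12}\}$. Given $\mathcal G$, the fits $\hat m$ and $\hat g_1$ are independent. So Lemma 6(i) shows that with probability $1-C/\ell$,
$$|\langle\hat g_1-\bar g,m-\hat m\rangle_Z|\le\ell^3\{\omega_m(\lambda)+\ell^{-6}\}/\sqrt n.\tag{15}$$

Put $t=\min\{1,U^2\}$, so that $t\ge n^{-1/2}$. By (12) and $D^2\le8\ell^2$, we have $D\le3\ell\sqrt t$. By (3), $\sqrt t\,\omega_m(\lambda)\le\omega_m(\lambda t)$. We now bound the three terms of (13).

- By (8), the hypothesis of Lemma 1 holds with $2D$ in place of $D$. So the first term is at most $C\ell\,\omega_m(\lambda t)$.
- By (14), the second is at most $6\ell^{3/2}\omega_m(\lambda t)$.
- By (15), the third is at most $\ell^3n^{-1/4}\omega_m(\lambda t)+\ell^{-3}n^{-1/2}$.

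For large $n$, their sum is at most $\ell^2\omega_m(\lambda U^2)+1/(\ell\sqrt n)$. ∎

## D Asymptotics

**Proof of Theorem 2.** Let $\hat\varphi=T\hat m+Z\hat g_1(Y-\hat m)$. Since $\|\hat m\|_*^2\le P_0[ZY^2]\le1$, we have $\|\hat m\|_\infty\le\lambda^{-1/2}$. Therefore $|\hat\varphi|\le3\ell^{-6}\sqrt n$.

*Coverage.* Condition on all the batches. The main-sample values of $\hat\varphi$ are iid with mean $\psi+B_n$ and some variance $\varsigma^2$.

If $\varsigma<\ell^{-2}$, Chebyshev's inequality gives $|\hat\psi-\psi-B_n|\le1/(\ell\sqrt n)$ with probability $1-C\ell^{-2}$.

If $\varsigma\ge\ell^{-2}$, the bound on $|\hat\varphi|$ makes both the Berry–Esseen error and $E|\hat V/\varsigma^2-1|$ at most $C\ell^{-4}$. Then $|\hat\psi-\psi-B_n|\le z_{\alpha/2}(\hat V/n_1)^{1/2}$ with probability $1-\alpha-o(1)$.

In either case, Theorem 5 completes the proof of (i).

*Length and error.* By (3), $\omega(\lambda)\le2\ell^7\omega(1/n)$ for every profile. Lemma 6(ii) and Markov's inequality then give $\|e\|_Z\le\ell^9\omega_g(1/n)$ with probability $1-C/\ell$. By Theorem 5 and (3),
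$$\lambda U^2\le C\ell^{32}\{\omega_g(1/n)^2/n+n^{-3/2}\},\qquad\ell^2\omega_m(\lambda U^2)\le C\ell^{18}\Omega_n.$$
If batch $0$ is good, then $\|\hat m\|_Z^2\le2$ and $\varsigma^2\le C\ell^2$. So $\hat V\le\ell^4$ with probability $1-o(1)$. This proves the length bound.

For the error bound, apply Cauchy–Schwarz to the first term of (13) and use (14) for the second. Their sum is at most
$$C\sqrt\ell\,\|e\|_Z\,\omega_m(\lambda)\le C\ell^{17}\omega_m(1/n)\omega_g(1/n).$$
Adding (15) and the main-sample error, which is $O_p(\ell/\sqrt n)$, proves (ii).

*Efficiency.* Suppose $\ell^{20}\sqrt n\,\omega_m(1/n)\omega_g(1/n)\to0$. Since $\omega(1/n)\ge n^{-1/2}$ for every profile, both $\ell^{20}\omega_m(1/n)$ and $\ell^{20}\omega_g(1/n)$ tend to zero. The last display and (15) give $B_n=o_p(n^{-1/2})$. Moreover,
$$\hat\varphi-(\iota+\psi)=(T-Z\hat g_1)(\hat m-m)+Z(\hat g_1-g)(Y-m).$$
Its $L_2(P)$ norm is at most $2\ell\|\hat m-m\|_Z+\|\hat g_1-g\|_Z$. This is $o_p(1)$ by Section C.2 and Lemma 6(ii). Since $\iota$ is bounded and $n_1/n\to1$, the asymptotic expansion follows, as does $\hat V=V+o_p(1)$.

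Finally, $\Omega_n\ge\omega_m(1/n)\omega_g(1/n)$ by (3). If $\ell^{20}\sqrt n\,\Omega_n\to0$, then the preceding conclusions hold and the last two terms of (6) are $o_p(n^{-1/2})$. ∎

## E Proof of Theorem 3

For the term $n^{-1/2}$, let $X$ be constant and $g=2$, and let $Y=\pm1$ have mean $0$ or $1/(\ell\sqrt n)$. Both distributions lie in $\mathcal M(\omega_m,\omega_g)$, and their $n$-fold products have total variation distance $o(1)$. Under the first, an honest interval therefore contains both means with probability at least $1-2\alpha-o(1)$. It remains to prove the bound involving $\Omega_n$.

### E.1 A family of distributions

By richness, there are $n^2$ sites whose Gram matrix has least eigenvalue at least $\tau=\ell^{-c}$, where $c$ depends only on $K$. Set
$$r=\tfrac12\omega_g\!\Big(\frac{\tau}{4n}\Big),\qquad\epsilon=\max\Big\{\frac1{\ell\sqrt n},\ \frac{r^2}{5\ell^8}\Big\},\qquad N=\lceil2n/\epsilon\rceil,\qquad\delta=\omega_m(\tau/N).$$
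Then $N\le n^2$, and we use $N$ of the sites. By (3), $\delta/32\ge\ell^{-C_K}\Omega_n$ for a suitable $C_K$.

Suppose $X$ is supported on these sites, and $f$ is nonzero on at most $N'$ of them. If $|f|\le h$, then $f$ has an interpolant in $\mathcal H$ with squared norm at most $h^2N'/\tau$. Using either this interpolant or zero in (1) gives $a_f(\lambda')\le h\min\{1,(\lambda'N'/\tau)^{1/2}\}$ for every $\lambda'$. Hence, for any profile $\omega$,
$$|f|\le\omega(\tau/N')\quad\Longrightarrow\quad a_f\le\omega.\tag{16}$$

Give each site parameters $(b,v)$ with $\epsilon\le b\le1$ and $|v|\le b$. Assign intensities to three types of observation at that site:

| Type | Intensity |
|---|---|
| $Z=0,\ Y=0$ | $b+v$ |
| $Z=1,\ Y=1$ | $(b+\delta v)/2$ |
| $Z=1,\ Y=-1$ | $(b-\delta v)/2$ |

Normalize by the total intensity $\Lambda=\sum(2b+v)$, which is at least $N\epsilon\ge2n$. The resulting distribution has
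$$g=2+v/b,\qquad m=\delta v/b,\qquad\psi=\delta\,\frac{\sum(2v+v^2/b)}{\sum(2b+v)}.\tag{17}$$
Since $\|1\|\ge1$, we have $g\le3\le R$. By (16), every such distribution lies in $\mathcal M(\omega_m)$.

### E.2 Two priors

We draw the site parameters iid from $\Pi_0$ or from $\Pi_1$. These priors will have the following properties.

- A site is *light* with probability at least $1-\epsilon$. It then has $(b,v)=(\epsilon,0)$ under $\Pi_0$, and $(b,v)=(\epsilon,\pm\epsilon)$ under $\Pi_1$.
- Otherwise the site is *heavy*, and $|v|\le rb$.
- Both priors are symmetric in $v$, and they give $b$ the same mean $\bar b$.

For now, suppose the three counts at each site are independent Poisson variables with the stated intensities. Write $p_k(b,v)$ for the probability of a count vector $k\in\mathbb N^3$. Let $|k|$ be the sum of its entries and $k!$ the product of their factorials. We will choose the priors so that the two laws of the full array of counts have total variation distance $o(1)$.

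**Case 1: $\epsilon=1/(\ell\sqrt n)$.** Under both priors, let a site be heavy with probability $\epsilon$, with $(b,v)=(1,0)$. Then $\Pi_0p_k\ge\epsilon e^{-2}2^{-|k|}/k!$.

For $|v|\le\epsilon$, the function $v\mapsto k!\,p_k(\epsilon,v)$ is a product of $|k|+1$ factors. Each factor and its first two derivatives are bounded by one. Taking a symmetric second difference gives
$$|\Pi_1p_k-\Pi_0p_k|\le\epsilon^2(|k|+1)^2/k!.$$
The $\chi^2$ divergence at one site is thus at most
$$e^2\epsilon^3\sum_k(|k|+1)^42^{|k|}/k!=O(\epsilon^3).$$
Since $N\epsilon^3\le3\ell^{-2}$, the divergence between the $N$-fold products tends to zero.

**Case 2: $\epsilon=r^2/(5\ell^8)$.** Consider polynomials $p(b,v)$ of degree at most $\ell$ in each variable. Give them the supremum norm on the box
$$\mathcal B=[\ell^{-2},1]\times[-r\ell^{-2},r\ell^{-2}],$$
and define the functional
$$\mathcal Lp=\tfrac12p(\epsilon,\epsilon)+\tfrac12p(\epsilon,-\epsilon)-p(\epsilon,0).$$

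We use two classical facts about a polynomial $q$ of degree at most $\ell$ that is bounded by one on $[-1,1]$. Chebyshev's growth bound states that $|q(y)|\le(|y|+\sqrt{y^2-1})^\ell$ for $|y|\ge1$. Markov's derivative bound states that $|q'|\le\ell^2$ on $[-1,1]$.

By the first, extrapolating from $[\ell^{-2},1]$ to $b=\epsilon$ costs a factor of at most $\{(\ell+1)/(\ell-1)\}^\ell\le9$. By the second, two derivatives in $v$ cost a factor of at most $\ell^8/r^2$. Since $\epsilon\le r\ell^{-2}$,
$$\|\mathcal L\|\le\tfrac92\,\epsilon^2\ell^8/r^2\le\epsilon.$$

By the Hahn–Banach and Riesz representation theorems, $\mathcal L$ is integration against a signed measure $\nu$ on $\mathcal B$ with total variation at most $\epsilon$. Averaging $\nu$ with its reflection makes it symmetric in $v$. Since $\mathcal L1=0$, its positive and negative parts have a common mass $\eta\le\epsilon$. Writing $[b,v]$ for a point mass, define
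$$\Pi_0=\frac{[\epsilon,0]+\nu_+}{1+\eta},\qquad\Pi_1=\frac{\frac12[\epsilon,\epsilon]+\frac12[\epsilon,-\epsilon]+\nu_-}{1+\eta}.$$
These priors have the listed properties, and they agree on all polynomials of degree at most $\ell$.

Expand the factor $e^{-(2b+v)}$ of $p_k$ in its power series. Summed over $k$, the absolute values of the terms of total degree $j$ add up to $\{2(2b+v)\}^j/j!\le6^j/j!$. The terms of degree at most $\ell$ cancel between the priors. So the total variation distance between the $N$-fold products is at most
$$n^2\sum_{j>\ell}6^j/j!=o(1).$$

**Returning to a fixed sample size.** Given the parameters, the Poisson counts are those of a $\mathrm{Poisson}(\Lambda)$ number of iid observations. Arranging them in uniformly random order reproduces the law of that sequence, without reference to the parameters. Since $\Lambda\ge2n$, there are at least $n$ observations with probability $1-o(1)$. Keeping the first $n$ shows that the two mixtures of $n$-sample laws also have total variation distance $o(1)$.

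### E.3 Smoothness and separation

Under $\Pi_0$, the function $g-2$ is bounded by $r$ and vanishes at light sites. With probability $1-o(1)$ there are at most $4n$ heavy sites, and then (16) gives $a_{g-2}\le\omega_g$. By (3), the constant function $2$ has approximation error at most $2\|1\|\omega_g$ on $(0,1]$. Since $a_f$ is subadditive in $f$, the distribution lies in $\mathcal M(\omega_m,\omega_g)$ with probability $1-o(1)$ under $\Pi_0$.

Under either prior, $\epsilon\le\bar b\le2\epsilon$. The summands in (17) are bounded in absolute value by $3b$, so each sum has variance at most $18N\epsilon$. As $N\epsilon\to\infty$, under $\Pi_j$ we have
$$\psi=\psi_j+o_p(\delta),\qquad\psi_j=\delta\,\frac{\Pi_j(v^2/b)}{2\bar b}.$$
Now $\Pi_1(v^2/b)\ge(1-\epsilon)\epsilon\ge\epsilon/2$, while $\Pi_0(v^2/b)\le\epsilon r^2\le\epsilon/4$. Hence $\psi_1-\psi_0\ge\delta/16$.

Under the mixture from $\Pi_1$, the upper endpoint of an honest interval is at least $\psi_1-\delta/64$ with probability at least $1-\alpha-o(1)$. By Section E.2, the same holds under the mixture from $\Pi_0$. Under that mixture, the lower endpoint is also at most $\psi_0+\delta/64$ with probability at least $1-\alpha-o(1)$.

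So the length is at least $\delta/32$ with probability at least $1-2\alpha-o(1)$ under the mixture from $\Pi_0$. The same must then hold under some member of $\mathcal M(\omega_m,\omega_g)$. Combining this with the bound for $n^{-1/2}$, and enlarging $C_K$, proves the first claim.

For the last claim, take $\epsilon=1/(\ell\sqrt n)$ whatever the value of $r$, and use Case 1. There $v=0$ at every site under $\Pi_0$, so $m=0$ and $g=2$. ∎

## F Hölder Classes

**Proof of Corollary 4.** For (i), take $\mathcal H$ to be the Sobolev space $H^s([0,1]^d)$ with $s>d/2$, scaled so that $K(x,x)\le1$. Let $\|f\|_{C^\gamma}\le R$ with $\gamma<s$. Extend $f$ to $\mathbb R^d$ and convolve it with a smooth kernel of high order at bandwidth $h\le1$. This gives a function $u$ with $\|f-u\|_\infty\lesssim h^\gamma$ and $\|u\|\lesssim h^{\gamma-s}$.

Taking $h=\lambda^{1/(2s)}$ shows that $a_f(\lambda)\lesssim\lambda^{\gamma/(2s)}$ for every covariate distribution. So Theorem 2 applies, with a larger constant $R$, to $\kappa_m=\beta/(2s)$ and $\kappa_g=d/(8s)<1/4$. As $s\downarrow d/2$, the exponent $\kappa_m(1+2\kappa_g)$ tends to $3\beta/(2d)$. If $\beta>d/3$, it exceeds $1/2$ for $s$ close enough to $d/2$, and the interval has the efficient length.

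For (ii), use Case 1 of Appendix E with the $N\le3\ell n^{3/2}$ sites placed on a regular grid. Take $\delta=c'N^{-\beta/d}$ for a small constant $c'$. Any values at the sites bounded by $\delta$ extend, by disjoint smooth bumps, to a function with $\|m\|_{C^\beta}\le R$. This replaces (16), and the rest of the argument is unchanged. Since $\beta/d\le1/2$, we have $\delta/32\ge\ell^{-1}n^{-3\beta/(2d)}$ for large $n$. ∎
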